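\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}

\newcommand{\eps}{\varepsilon}
\newcommand{\nc}{\overline{c}}
\newcommand{\nw}{\overline{w}}

\title{A Greedy Additive Approximation for Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lahn, Raghvendra and Zhang showed that optimal transport on $n$ points can be approximated within an additive error of $\eps$ in $O(n^2/\eps^2)$ sequential time and $O(\log(n/\eps)/\eps^2)$ parallel time. We give a simpler proof of these bounds, using an algorithm that never revises a decision. Cut the mass of every point into $O(1/\eps^2)$ equal portions, charge slightly more for each successive portion, and always ship along a cheapest available edge. The extra charges add up to a constant that does not depend on the choices made, and comparing the cheapest edge with an average edge of the optimal plan bounds the error. The proof needs no reassignment of mass, no complementary slackness conditions, and no potential function.
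\end{abstract}

\section{Introduction}
Optimal transport (OT) compares two probability distributions by the cost of turning one into the other. In the discrete problem, the input consists of a distribution $\mu$ on a set $A$, a distribution $\nu$ on a set $B$, and a cost $c(a,b)\in[0,1]$ for every edge $(a,b)\in A\times B$. We assume that $|A|,|B|\le n$, where $n\ge2$, and we discard points of mass zero. A \emph{transport plan} is a non-negative matrix $\sigma$, indexed by $A\times B$, with row sums $\mu_a$ and column sums $\nu_b$. Its cost is $w(\sigma)=\sum_{a,b}\sigma(a,b)c(a,b)$. Let $\sigma^*$ be a plan of minimum cost. For $0<\eps<1$, a plan $\sigma$ is \emph{$\eps$-approximate} if $w(\sigma)\le w(\sigma^*)+\eps$.

Several methods find such a plan in time nearly linear in $n^2$. Sinkhorn scaling followed by a rounding step takes $\tilde O(n^2/\eps^2)$ time~\cite{cuturi,awr,dgk}. The method of Jambulapati, Sidford and Tian~\cite{jst} has $\tilde O(n^2/\eps)$ work and $\tilde O(1/\eps)$ depth. These bounds hide factors of $\log n$. Lahn, Mulchandani and Raghvendra~\cite{lmr} avoid such factors and obtain $O(n^2/\eps+n/\eps^2)$ time, but they use shortest path searches and augmenting paths and have no comparable parallel bound.

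Lahn, Raghvendra and Zhang~\cite[Theorem 4.2]{lrz} obtained $O(n^2/\eps^2)$ sequential time together with $O(\log(n/\eps)/\eps^2)$ parallel time; see also~\cite{lrz23}. Their push-relabel algorithm computes $O(1/\eps^2)$ maximal matchings, each of which may displace earlier choices. The auction of Assadi, Liu and Tarjan~\cite{alt} for unweighted matching, extended to weights in~\cite{lkk}, has the same shape. The proof in~\cite{lrz} starts with the assignment problem. It verifies relaxed complementary slackness by cases, counts the phases through the growth of the dual weights, and completes a partial matching at the end. It then treats unbalanced inputs, reduces OT to them by copying points, and recovers the sequential bound by showing that the copies of a point form at most two clusters.

\paragraph{Our Results:} We prove the bounds of~\cite[Theorem 4.2]{lrz}, for arbitrary masses and costs, with a simpler rule for pushing and relabeling (Theorem~\ref{thm:main}).
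\begin{itemize}
\item Our algorithm works directly on the OT instance and only ever adds mass to the plan. It ends with an exactly feasible plan. Sequentially, it is $O(1/\eps^2)$ scans of the cost matrix, a number fixed in advance.
\item The error analysis is an averaging argument (Section~\ref{sec:accuracy}). The sequential bound uses none of the steps of~\cite{lrz} listed above, and no outside result.
\item In parallel, each scan becomes one maximal matching. Only here do we round and subdivide the masses. As in~\cite{lrz}, the matching is found by the randomized algorithm of Israeli and Itai~\cite{ii}, so the parallel time is an expectation.
\end{itemize}
The additional bounds that~\cite{lrz} gives for the assignment problem are not needed for the theorem, but we also include short proofs of them. Throughout, arithmetic operations, comparisons and floors take unit time, and the parallel model is the CRCW PRAM.

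Shipping along a cheapest available edge is the textbook least-cost rule for finding an initial transport plan. That row and column offsets shift the cost of all plans equally is the basis of the Hungarian method~\cite{kuhn}. The closest precedent we know for replacing reassignment with accumulated load is Kapralov's multi-pass water-filling algorithm for unweighted matching~\cite{kapralov}. Thresholds on the sum of the loads of two endpoints appear in the edge degree constrained subgraphs of Bernstein and Stein~\cite{bs}. Rounding the costs and masses, and spending one maximal matching per phase, follow~\cite{lmr,alt,lrz}. Our contribution is the observation that linear offsets on equal portions make the least-cost rule itself nearly optimal, together with its short proof. We are not aware of an earlier statement of this fact.

\paragraph{Organization:} Section~\ref{sec:algorithm} describes the algorithm and Section~\ref{sec:analysis} analyzes it. Section~\ref{sec:extend} extends the parallel bound to arbitrary masses and states the theorem. Section~\ref{sec:assignment} is a supplement on the assignment problem.

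\section{Algorithm}\label{sec:algorithm}
Fix an integer $k\ge1$ and let $T=2k^2$. The algorithm of this section has additive error at most $3/k$.

\subsection{Preliminaries}
Let $\nc(a,b)=\lfloor k\,c(a,b)\rfloor\in\{0,\dots,k\}$, and let $\nw(\sigma)$ be the cost of $\sigma$ under $\nc$. A transport plan has total mass $1$, so it satisfies
\begin{equation}\label{eq:round}
k\,w(\sigma)-1\le\nw(\sigma)\le k\,w(\sigma).
\end{equation}

Cut the mass of every vertex $v\in A\cup B$ into $T$ equal \emph{portions}, to be used one after another. The \emph{label} $y(v)$ is the number of portions that $v$ has used up, and $\rho(v)$ is the mass left in its current portion. A vertex is \emph{active} if $y(v)<T$, and an edge is active if both of its endpoints are. The \emph{key} of an edge $(a,b)$ is
\[
\nc(a,b)+y(a)+y(b).
\]
The key of an active edge is an integer between $0$ and $R=k+2T-2$.

\subsection{Algorithm}
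Start with $\sigma=0$, with all labels equal to $0$, and with every vertex on its first portion. The algorithm executes \emph{phases} $r=0,1,\dots,R$. In phase $r$, an edge is \emph{admissible} if it is active and its key is $r$. As long as there is an admissible edge, pick one, say $(a,b)$, and do the following.
\begin{itemize}
\item[(I)] \emph{Push:} Choose $0<f\le\min\{\rho(a),\rho(b)\}$. Add $f$ to $\sigma(a,b)$ and subtract it from $\rho(a)$ and $\rho(b)$.
\item[(II)] \emph{Relabel:} For each $v\in\{a,b\}$ with $\rho(v)=0$, increase $y(v)$ by $1$ and move $v$ to its next portion, if it has one.
\end{itemize}
The edges and amounts may be chosen in any way that ends each phase after finitely many pushes; Section~\ref{sec:efficiency} gives two such ways. Two invariants hold.
\begin{itemize}
\item[(I1)] During phase $r$, every active edge has key at least $r$. Thus every push uses an active edge of minimum key.
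\item[(I2)] When a total mass of $t$ has been pushed, $\sum_{a\in A}\mu_a\,y(a)\le Tt$ and $\sum_{b\in B}\nu_b\,y(b)\le Tt$.
\end{itemize}

\paragraph{Proof of (I1):} Keys are non-negative integers that never decrease, inactive edges stay inactive, and phase $r$ ends only when no active edge has key $r$. The claim follows by induction on $r$.

\paragraph{Proof of (I2):} A vertex $a\in A$ has used at least $\mu_a\,y(a)/T$ of its mass, and the vertices of $A$ have together used $t$. The same holds for $B$.

\begin{lemma}\label{lem:plan}
Every vertex uses up all of its portions. Hence the final $\sigma$ is a transport plan.
\end{lemma}
\begin{proof}
After phase $R$ no edge is active, so one of $A$ and $B$ has no active vertex. The total mass pushed is therefore $1$, which exhausts the other side as well.
\end{proof}

\section{Analysis}\label{sec:analysis}

\subsection{Accuracy}\label{sec:accuracy}
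We measure time by the mass pushed so far. A push of $f$ that starts at time $s$ occupies the interval $[s,s+f)$, and its relabel step takes effect at time $s+f$. By Lemma~\ref{lem:plan}, these intervals partition $[0,1)$. Labels are constant on each interval, so (I2) holds at every time $t\in[0,1)$. We first show that no vertex runs out early.

\begin{lemma}\label{lem:active}
At every time $t<1-1/k$, all vertices are active.
\end{lemma}
\begin{proof}
Consider the first push that makes a vertex inactive. Let $(a,b)$ be its edge and $s$ its starting time. By symmetry, we may assume that $y(a)=T-1$ at time $s$. For every $a'\in A$ the edge $(a',b)$ is then active, so (I1) gives
\[
y(a')\ \ge\ y(a)+\nc(a,b)-\nc(a',b)\ \ge\ T-1-k.
\]
By (I2), $s\ge 1-(k+1)/T\ge1-1/k$.
\end{proof}

\begin{lemma}\label{lem:error}
The final plan satisfies $w(\sigma)\le w(\sigma^*)+3/k$.
\end{lemma}
\begin{proof}
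Let $K(t)$ be the key of the edge being pushed at time $t$. Every vertex uses a $1/T$ fraction of its mass under each of the labels $0,\dots,T-1$. The labels of each side therefore contribute exactly $(T-1)/2$ to the integral of $K$, and
\begin{equation}\label{eq:total}
\int_0^1K(t)\,dt=\nw(\sigma)+T-1.
\end{equation}
If $t<1-1/k$, all edges are active by Lemma~\ref{lem:active}. The minimum key is at most the average key under $\sigma^*$, so (I1) and (I2) give
\[
K(t)\le\sum_{a,b}\sigma^*(a,b)\bigl(\nc(a,b)+y(a)+y(b)\bigr)\le\nw(\sigma^*)+2Tt.
\]
If $1-1/k\le t<1$, then by (I2) each side has a vertex with label at most $Tt<T$. The edge between these two vertices is active, so
\[
K(t)\le k+2Tt.
\]
Integrating the two bounds yields $\int_0^1K(t)\,dt\le\nw(\sigma^*)+1+T$. With~\eqref{eq:total}, this gives $\nw(\sigma)\le\nw(\sigma^*)+2$, and~\eqref{eq:round} then gives $k\,w(\sigma)\le k\,w(\sigma^*)+3$.
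\end{proof}

\subsection{Efficiency}\label{sec:efficiency}
There are $R+1=O(k^2)$ phases, so it remains to implement one phase.

\begin{lemma}\label{lem:seq}
A phase can be executed deterministically in $O(n^2)$ time.
\end{lemma}
\begin{proof}
Scan the edges once. If $(a,b)$ is admissible when it is reached, push $f=\min\{\rho(a),\rho(b)\}$. This takes constant time and relabels an endpoint, so the edge stops being admissible. An edge that is not admissible is inactive or has key above $r$, and it stays so. Hence no admissible edge remains after the scan.
\end{proof}

\paragraph{Parallel Efficiency}
We use the following result of Israeli and Itai~\cite{ii}: a maximal matching in a graph with $p\ge2$ vertices can be computed on a randomized CRCW PRAM in $O(\log p)$ expected time with $O(p^2)$ processors. Here \emph{maximal} means that no edge joins two unmatched vertices.

\begin{lemma}\label{lem:par}
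Suppose that all masses are multiples of $1/N$, for an integer $N\ge2$. Then each phase can be executed in $O(\log N)$ expected parallel time with $O(N^2)$ processors.
\end{lemma}
\begin{proof}
Every push will have size $u=1/(NT)$, so each $\rho(v)$ remains a multiple of $u$. At the start of the phase, give each active vertex $v$ exactly $\rho(v)/u$ \emph{tokens}. The current portions of one side have total mass at most $1/T$, so each side has at most $N$ tokens. Join every token of $a$ to every token of $b$ whenever $(a,b)$ is admissible, and compute a maximal matching. For each matched pair of tokens, push $u$ along the corresponding edge.

These pushes are legal in any order, because a vertex is relabeled only when its last token is used. By maximality, every edge that was admissible has an endpoint with all of its tokens matched. That endpoint is relabeled, so the phase is over. Laying out the tokens and adding up the pushes are prefix sum computations, which take $O(\log N)$ time with $O(N^2)$ processors.
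\end{proof}

\section{Extending the parallel algorithm to arbitrary masses}\label{sec:extend}
Let $N=nk$. Round each $\mu_a$ down to a multiple $\mu'_a$ of $1/N$, and place all of the removed mass on a new point $a_0$. The mass of $a_0$ is also a multiple of $1/N$, and it is at most $n/N=1/k$. Do the same for $\nu$ with a new point $b_0$, and give cost $0$ to all edges at $a_0$ or $b_0$. As before, points of mass zero are ignored. Lemma~\ref{lem:par} applies to this \emph{rounded instance}.

\begin{lemma}\label{lem:mass}
The rounded instance has a plan of cost at most $w(\sigma^*)$. Any plan $\sigma'$ for it can be converted, in constant time with $O(n^2)$ processors, into a plan for the original instance of cost at most $w(\sigma')+2/k$.
\end{lemma}
\begin{proof}
Move a fraction $1-\mu'_a/\mu_a$ of each row $a$ of $\sigma^*$ to row $a_0$, which preserves the column sums. Then treat the columns in the same way. The result is a plan for the rounded instance, and mass has moved only to edges of cost $0$.

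Conversely, distribute row $a_0$ of $\sigma'$ among the rows $a\in A$ in proportion to $\mu_a-\mu'_a$, and then distribute column $b_0$ in the same way. This restores the row sums $\mu$ and the column sums $\nu$. At most $2/k$ mass moves, and it ends on edges of cost at most $1$.
\end{proof}

\begin{theorem}\label{thm:main}
An $\eps$-approximate transport plan can be computed deterministically in $O(n^2/\eps^2)$ sequential time, and in $O(\log(n/\eps)/\eps^2)$ expected parallel time with $O(n^2/\eps^2)$ processors.
\end{theorem}
\begin{proof}
Take $k=\lceil5/\eps\rceil$, so that there are $O(1/\eps^2)$ phases. Lemmas~\ref{lem:error} and~\ref{lem:seq}, applied to the original instance, give the sequential bound. For the parallel bound, run the algorithm on the rounded instance, which can be built in $O(\log n)$ time, and convert its output. By Lemma~\ref{lem:par}, each phase takes $O(\log(n/\eps))$ expected time. By Lemmas~\ref{lem:error} and~\ref{lem:mass}, the error is at most $3/k+2/k\le\eps$, whatever the random choices are.
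\end{proof}

\section{The assignment problem}\label{sec:assignment}
Suppose that $|A|=|B|=n$ and all masses are $1/n$. Write $c(M)$ for the total cost of the edges of a matching $M$, and let $M^*$ be a cheapest perfect matching. In this case,~\cite{lrz} also finds a perfect matching with $c(M)\le c(M^*)+\eps n$ in $O(\log n/\eps^2)$ parallel time and $O(n^2/\eps)$ sequential time. The first bound follows from our algorithm and a standard halving argument~\cite{gabow,lpv}. Our algorithm does not give the second, but Bertsekas's auction~\cite{bertsekas} does, and we recall its classical proof.

\paragraph{Parallel bound:} Let $k$ be the least power of two that is at least $3/\eps$, and apply Lemma~\ref{lem:par} with $N=n$. This takes $O(\log n/\eps^2)$ expected time. The pushes form a $T$-regular bipartite multigraph of total cost $nT\,w(\sigma)$, and $T$ is a power of two. Pair up the edges at every vertex. This splits the edges into closed trails of even length. Color each trail alternately with two colors and keep the cheaper color class. This halves every degree and at least halves the cost. After $\log_2T$ halvings, we have a perfect matching of cost at most $n\,w(\sigma)\le c(M^*)+\eps n$. Each halving takes $O(\log(nT))$ time by pointer jumping, so together they take $O(\log n/\eps^2)$ time.

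\paragraph{Sequential bound:} Give every $a\in A$ a price $p(a)=0$. While some $b\in B$ is unmatched, match it to an $a$ minimizing $c(a,b)+p(a)$, release the previous partner of $a$, and add $\eps$ to $p(a)$. Before each step, some vertex of $A$ has never been chosen and has price $0$, so the chosen vertex has price at most $1$. Hence there are at most $n(1+1/\eps)$ steps, each taking $O(n)$ time. Prices only rise, and $p(a)$ changes only when $a$ gets a new partner. So every final pair $(a,b)$ satisfies $c(a,b)+p(a)\le c(a',b)+p(a')+\eps$ for all $a'\in A$. Take $a'$ to be the partner of $b$ in $M^*$ and sum over $b$. The prices cancel, leaving $c(M)\le c(M^*)+\eps n$.

\end{document}
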